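# The $\mathcal H_2$ Control Problem for Two Stations without Communication: Conservation Laws and a Solution in Abelian Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the form of the optimal linear time-invariant controller for the discrete-time output feedback $\mathcal H_2$ problem in which two stations act on one plant and never communicate. Controllers are strictly proper and of unrestricted order. The plant must satisfy the standard regularity assumptions and be stabilizable by the two stations. It may be multivariable and arbitrarily coupled, and quadratic invariance is not assumed. The optimality conditions are put in Lax form. The characteristic polynomial of the Lax matrix is rational in frequency, with known denominators and degree bounds, even when the controller is irrational. The main result expresses every optimal controller through abelian functions whose arguments solve linear differential equations. The expression contains finitely many constants, which are not computed here.

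## I. Introduction

When controllers share their measurements after a finite delay, the decentralized $\mathcal H_2$ problem has a finite description. Lamperski and Doyle [1] reduce it to a quadratic program if the delay pattern is quadratically invariant. They ask how their solution compares with the one for infinite delay, and whether their method can give explicit solutions more generally.

This paper treats two stations separated by an infinite delay. If the plant couples them, quadratic invariance fails, each station can signal to the other through the plant, and the best linear controller can have infinite order. The problem nevertheless turns out to be integrable.

### A. Contributions

The results concern strictly proper linear time-invariant (LTI) controllers, under the assumptions of Section II-B. Each station may itself be a strongly connected network with arbitrary finite delays. No symmetry, weak coupling or genericity is required.

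Theorem 1 gives conservation laws. A matrix pencil is formed from the optimal closed loop and its conjugate. Its characteristic polynomial is rational in frequency, with degrees linear in the plant order and the delay. This bounds the number of branch points of the optimal closed loop.

Theorem 2 is the main result. It expresses every optimal controller in terms of abelian functions on the generalized Jacobian of the pencil's spectral curve. The arguments solve linear differential equations forced by Cauchy integrals of algebraic functions. In particular, every entry of an optimal controller satisfies an algebraic differential equation.

These are structural results. They do not give an algorithm for the constants in the formula, and they say nothing about nonlinear controllers, which can outperform linear ones [2].

### B. Related Work

Known state-space solutions of decentralized $\mathcal H_2$ problems rely mainly on quadratic invariance [3]. They cover delays [1], triangular plants with matching controllers [4], [5], and fully decentralized state feedback for decoupled plants [6]. Without quadratic invariance, Mahajan and Nayyar [7] obtain finite-dimensional sufficient statistics for linear strategies when local memories are finite and older data are shared.

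The closest earlier work is that of Whittle and Rudge [8]. They studied a symmetric two-controller example whose best linear solution has no finite-order realization. Manousiouthakis [9] observed that decentralization is a quadratic equation in the Youla parameter, and this was used for numerical approximation in [10]. No closed form appears to have been known for a general coupled plant.

The proofs combine that quadratic equation with the factorization of [1], in which the cost becomes an unweighted norm. The Lax form was suggested by the refactorization method of Moser and Veselov [11]. The action of line bundles on matrix pencils comes from [12]–[14], and the differentiation of abelian integrals with respect to a parameter follows Manin [15]. The regularity proof uses the positivity argument of Helson and Sarason [16], and a reflection argument of the kind Lempert used for stationary discs [17].

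### C. Overview

Section II states the problem. Section III converts it to model matching and derives an optimality condition. Section IV proves the two theorems. Section V gives examples and Section VI concludes. Three supporting lemmas are proved in the Appendix.

## II. Problem

### A. Preliminaries

Transfer matrices are written in the variable $\zeta=1/z$. Let $\mathbb T$ be the unit circle and let $H^r$ be the Hardy spaces of the unit disc. The Frobenius norm is $|\cdot|$, the normalized integral over $\mathbb T$ is $\int$, and $\|f\|^2=\int|f|^2$. The $k$th Fourier coefficient of $f$ is $f_k$. The conjugate $f^\sim(\zeta)=f(1/\bar\zeta)^*$ equals $f^*$ on $\mathbb T$.

Let $\mathcal F$ be the field of germs of meromorphic functions along $\mathbb T$. Let $\mathcal F_+$ be the subfield of germs that extend meromorphically to the disc. Let $\mathcal F_-$ be the subfield of those that extend to the exterior, including $\infty$. Then
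$$\mathcal F_+\cap\mathcal F_-=\Bbbk:=\mathbb C(\zeta).\tag{1}$$
Elements of the algebraic closure $\bar\Bbbk$ are called *algebraic functions*.

### B. Formulation

Consider a real plant of order $n$, with $p$ control inputs and $q$ measurements:
$$G=\left[\begin{array}{c|cc}A&B_1&B_2\\\hline C_1&0&D_{12}\\C_2&D_{21}&0\end{array}\right]=\begin{bmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{bmatrix}.$$
Set $m=p+q$. The following standard assumptions are made.

- $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable.
- $D_{12}$ and $\begin{bmatrix}A-zI&B_2\\C_1&D_{12}\end{bmatrix}$ have full column rank for $|z|=1$.
- $D_{21}$ and $\begin{bmatrix}A-zI&B_1\\C_2&D_{21}\end{bmatrix}$ have full row rank for $|z|=1$.

Each input and each measurement belongs to one of two stations. Let $E_u$ and $E_y$ be diagonal, with entry $+1$ for the first station and $-1$ for the second. The block diagonal matrices are
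$$\mathcal Y=\{X\in\mathbb R^{p\times q}:E_uX=XE_y\}.$$
Fix $N\ge0$ and subspaces $\mathcal Y_k\subset\mathcal Y$ with $\mathcal Y_k=\mathcal Y$ for $k>N$. The constraint space consists of the formal series
$$\mathcal S=\Big\{\sum_{k\ge1}\zeta^kK_k:\ K_k\in\mathcal Y_k\Big\}.$$
For $N=0$ this is classical two-channel decentralized control. For $N>0$ it allows any finite delay pattern inside each station.

Assume that some rational $K\in\mathcal S$ internally stabilizes $G$. The problem is
$$\inf\ \|G_{11}+G_{12}K(I-G_{22}K)^{-1}G_{21}\|^2\tag{2}$$
over all such controllers. The infimum need not be attained at finite order. The next section specifies the larger class in which it is attained.

## III. Decentralized Stabilization

### A. Model Matching

Let $X_c$ and $X_f$ be the stabilizing solutions of the control and filtering Riccati equations, and put
$$\Omega=D_{12}^TD_{12}+B_2^TX_cB_2,\qquad F=-\Omega^{-1}(B_2^TX_cA+D_{12}^TC_1),$$
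$$\Psi=D_{21}D_{21}^T+C_2X_fC_2^T,\qquad L=-(AX_fC_2^T+B_1D_{21}^T)\Psi^{-1}.$$
The doubly-coprime factorization used in [1], after rescaling, is
$$\Theta=\left(I+\zeta\begin{bmatrix}F\\C_2\end{bmatrix}\big(I-\zeta(A+B_2F)\big)^{-1}\begin{bmatrix}B_2&-L\end{bmatrix}\right)\begin{bmatrix}\Omega^{-1/2}&0\\0&\Psi^{1/2}\end{bmatrix}.$$
Its inverse has the stable state matrix $A+LC_2$. The strictly proper rational stabilizing controllers are
$$K=K_{\rm n}K_{\rm d}^{-1},\qquad \begin{bmatrix}K_{\rm n}\\K_{\rm d}\end{bmatrix}=\Theta\begin{bmatrix}Q\\I\end{bmatrix},\tag{3}$$
where $Q$ is real, rational and stable, with $Q(0)=0$. The cost of $K$ equals the optimal centralized cost plus $\|Q\|^2$. This is [1, Lemma A.2] when the cross weights vanish, and the same Riccati calculation applies with cross weights [18, Ch. 21].

Formula (3) is also a bijection between formal series with zero constant term. Each $K_k$ is a polynomial in $Q_1,\dots,Q_k$. Call $Q$ *admissible* if it has real coefficients, lies in $\zeta H^2$, and gives $K\in\mathcal S$. Call $Q$ and its controller *optimal* if they solve
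$$\min\ \|Q\|^2\quad\text{over admissible }Q.\tag{4}$$

The admissible set is nonempty and weakly closed, so a minimizer exists. Lemmas A.1 and A.2 show that every minimizer has exponentially decaying coefficients and is a uniform limit of rational admissible parameters. Thus the optimal controllers attain the infimum in (2).

### B. The Optimality Condition

Let $E=\operatorname{diag}(E_u,E_y)$ and define the stable rational matrix
$$T=\Theta^{-1}E\Theta=\begin{bmatrix}a&b\\c&d\end{bmatrix},\qquad T^2=I.$$
Set
$$\varpi=\det\big(I-\zeta(A+B_2F)\big)\det\big(I-\zeta(A+LC_2)\big),\qquad \ell=2n+N.$$
Then $\varpi$ has no zeros in the closed disc, and $\varpi T$ is a polynomial of degree at most $2n$.

A controller is block diagonal exactly when $E$ preserves its graph. By (3), this is the quadratic equation
$$\operatorname{Ric}(Q):=aQ+b-QcQ-Qd=0.\tag{5}$$
For a solution of (5), define
$$R=a-Qc,\qquad S=d+cQ,\qquad U=\begin{bmatrix}I&Q\\0&I\end{bmatrix},\qquad M(t)=\begin{bmatrix}R&0\\tc&S\end{bmatrix}.$$
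The indeterminate $t$ is left unchanged by conjugation. Since $U^{-1}TU=M(1)$,
$$R^2=I,\qquad S^2=I,\qquad ScR=-c.\tag{6}$$
For any $D$,
$$\operatorname{Ric}(Q+D)=RD-DS-DcD.\tag{7}$$

**Lemma 1.** *If $Q$ is optimal, then $\Lambda:=SQ^\sim+Q^\sim R$ belongs to $\zeta^{-N}H^1$.*

*Proof.* Fix a real $p\times q$ matrix $X$ and $k>N$. Let $o_j$ be the outer function with modulus $\min\{1,j/(1+|Q|)\}$ and $o_j(0)>0$. It has real coefficients, and $o_j\to1$ boundedly and in $L^2$. The functions
$$D_\pm=o_j\zeta^k(I\pm R)X(I\pm S)$$
lie in $H^2$ and satisfy $RD_\pm=\pm D_\pm=D_\pm S$. By (6),
$$D_\pm cD_\pm=D_\pm ScRD_\pm=-D_\pm cD_\pm,$$
so this product is zero.

By (7), $Q+sD_\pm$ solves (5) for every real $s$. Its first $N$ coefficients are those of $Q$, so it is admissible. Hence $Q$ is orthogonal to
$$D_+-D_-=2o_j\zeta^k(RX+XS).$$
Letting $j\to\infty$ gives $\int\zeta^k\operatorname{tr}(\Lambda X)=0$. Since $\Lambda\in L^1$, the claim follows. ∎

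## IV. Results

Throughout this section, $Q$ is optimal.

### A. Conservation Laws

Let $J=\operatorname{diag}(I_p,-I_q)$ and $\Delta=\operatorname{diag}(I_p,tI_q)$. Define the pencils
$$\mathcal A(t)=JM(1)^\sim M(t)=\begin{bmatrix}R^\sim R+tc^\sim c&c^\sim S\\-tS^\sim c&-S^\sim S\end{bmatrix},$$
$$\mathcal B(t)=JM(t)^\sim M(1)=\Delta^{-1}\mathcal A(t)\Delta .$$
Their common characteristic polynomial is
$$\chi(t,\mu)=\det(\mu I-\mathcal A(t))=\mu^m+\sum_{j=1}^m\sum_{i=0}^j\chi_{ij}(\zeta)\,t^i\mu^{m-j}.$$

Both pencils involve $Q$ and $Q^\sim$. The key observation is that, after a change of basis, $Q^\sim$ enters $\mathcal A$ only through $\Lambda$.

**Lemma 2.** *Let $M_+(t)=\begin{bmatrix}R&0\\tc-\Lambda&S\end{bmatrix}$. Almost everywhere on $\mathbb T$,*
$$\mathcal A_+:=U^\sim\mathcal A\,(U^\sim)^{-1}=JT^\sim M_+(t),\qquad \mathcal A_-:=U\mathcal BU^{-1}=JM_+(t)^\sim T.$$

*Proof.* Block multiplication gives $(U^\sim)^{-1}M(t)(U^\sim)^{-1}=M_+(t)$ and $UJU=U^\sim JU^\sim=J$. Now substitute $M(1)=U^{-1}TU$ in the definitions of $\mathcal A$ and $\mathcal B$. ∎

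Lemma A.1 uses Lemmas 1 and 2 to show that $Q$ is holomorphic across $\mathbb T$. Consequently $\mathcal A_\pm$ has entries in $\mathcal F_\pm[t]$.

**Theorem 1.** *Under the assumptions of Section II-B, every optimal $Q$ has the following properties.*

1. *On $\mathbb T$, each $|\varpi|^{2j}\chi_{ij}$ is a real trigonometric polynomial of degree at most $j\ell$. In particular, $\chi\in\Bbbk[t,\mu]$.*
2. *There is a set of at most $m(m-1)\ell$ points in the region $1<|\zeta|<\infty$ such that $Q$ continues meromorphically from $\mathbb T$ along every path in that region which avoids them.*

*Proof.* For $t=s^2>0$ and $\zeta\in\mathbb T$, conjugation by $\operatorname{diag}(I,sI)$ turns $\mathcal A(t)$ into $JM(s)^*M(s)$. This is the product of a Hermitian matrix and a positive definite matrix, so its eigenvalues are real. Hence every $\chi_{ij}$ is real on $\mathbb T$.

By Lemmas 1, 2 and A.1, $\zeta^\ell\varpi\varpi^\sim\mathcal A_+$ is holomorphic on the closed disc. So $|\varpi|^{2j}\chi_{ij}$ has no Fourier coefficients below index $-j\ell$. Being real, it has none above $j\ell$. This proves the first statement.

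Next,
$$\chi(0,\mu)=\theta(\mu)\det(\mu I+S^\sim S),\qquad \theta(\mu)=\det(\mu I-R^\sim R).\tag{8}$$
On $\mathbb T$ the first factor has positive roots and the second has negative roots. Since $\mathcal A(0)$ is block upper triangular,
$$\ker\theta(\mathcal A_+(0))=\operatorname{ran}\begin{bmatrix}I\\Q^\sim\end{bmatrix}.$$
Thus the entries of $Q^\sim$ lie in the field generated by $\mathcal F_+$ and the coefficients of $\theta$. Those coefficients are algebraic, and real on $\mathbb T$. Conjugating shows that each entry of $Q$ is a polynomial in them, with coefficients in $\mathcal F_-$.

It remains to count their branch points. Multiply the distinct roots of $\chi(0,\mu)$ by $\varpi\varpi^\sim$. By the first statement, the results are integral over $\mathbb C[\zeta,\zeta^{-1}]$, and are $O(|\zeta|^{\ell})$ at $\infty$ and $O(|\zeta|^{-\ell})$ at $0$. Their discriminant is therefore a nonzero trigonometric polynomial of degree at most $m(m-1)\ell$. It is real on $\mathbb T$, so at most $m(m-1)\ell$ of its zeros lie outside $\mathbb T$. The roots continue analytically away from those zeros. ∎

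### B. Solution in Abelian Functions

Let $P(t)=P_0+tP_1$ be a complex $m\times m$ pencil, and let $\tau=(\tau_{ij})_{1\le i\le j<m}$. Suppose that there is a Wiener–Hopf factorization in $t$,
$$\exp\Big(\sum\tau_{ij}t^{-i}P(t)^j\Big)=W_0(t)W_\infty(t)^{-1}.$$
Here $W_0$ is holomorphic and invertible for $t\ne\infty$, $W_\infty$ is so for $t\neq0$, and $W_\infty(\infty)=I$. Define
$$\phi_\tau(P)=W_0^{-1}PW_0=W_\infty^{-1}PW_\infty .$$
This is again a pencil.

As explained below, the entries of $\phi_\tau(P)$ are *abelian functions* of $\tau$. This means rational functions on a connected commutative algebraic group, composed with its exponential map. For an abelian variety they are quotients of theta functions. Degenerate cases, such as rational functions of exponentials, are included.

**Theorem 2.** *Under the assumptions of Section II-B, let $Q$ be optimal. On some open disc centered at a point of $\mathbb T$,*
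$$Q(\zeta)=\Xi\big(\zeta,\ \phi_{\tau(\zeta)}(P(\zeta,\cdot))\big).\tag{9}$$
*Here $\Xi$ is a rational map, and $P$ is a pencil with characteristic polynomial $\chi$ whose coefficients are algebraic functions of $\zeta$. Each component of $\tau$ solves an equation*
$$\mathcal D_{ij}\tau_{ij}=\frac1{2\pi \mathrm i}\oint_{|s|=r}\frac{\psi_{ij}(s)}{s-\zeta}\,ds+\eta_{ij}(\zeta),\tag{10}$$
*where $r>1$, $\psi_{ij}$ and $\eta_{ij}$ are algebraic, and $\mathcal D_{ij}$ is a nonzero linear differential operator with rational coefficients.*

*Moreover, every entry $f$ of $Q$ or of the optimal controller satisfies a nontrivial polynomial relation among $\zeta,f,f',f'',\dots$.*

Formula (9) determines $Q$ everywhere by analytic continuation. The proof has three parts. Lemma 3 shows that, after normalization, $\mathcal A_+$ and $\mathcal A_-$ differ by an algebraic translation in a commutative group. Lemma 4 solves this jump problem. Lemma 5 recovers $Q$.

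**The group.** Let $\Sigma$ be the projective plane curve $\chi=0$ over $\Bbbk$. It may be singular, reducible or nonreduced. Since $\chi$ is monic in $\mu$ and has total degree $m$, the coordinate $t$ defines a finite flat map $\pi:\Sigma\to\mathbb P^1$. Let $\Sigma_\infty$ be the fiber over $\infty$.

Let $\mathbb G$ be the group of line bundles on $\Sigma$ together with a trivialization on $\Sigma_\infty$. The following facts are standard [19, Chs. 8 and 9].

- $\mathbb G$ is a smooth commutative group scheme and carries a universal bundle.
- Its geometric components are of finite type. They are distinguished by the degrees of the bundle on the irreducible components of $\Sigma$.
- Its Lie algebra is $H^1(\Sigma,\mathcal O(-\Sigma_\infty))$.

For the cover $\{t\ne\infty\},\{t\ne0\}$, a Čech basis of this Lie algebra is $t^{-i}\mu^j$, $1\le i\le j<m$.

**The action.** A pencil $P$ with characteristic polynomial $\chi$ makes $\mathcal O_{\mathbb P^1}^m$ a sheaf $\mathcal M_P$ on $\Sigma$, with $\mu$ acting as $P(t)$. Let $g\in\mathbb G$, and suppose that $\pi_*(\mathcal M_P\otimes g)$ is a trivial bundle. This is an open condition on $(g,P)$.

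The trivialization of $g$ then selects a unique global basis, namely the one that is standard at $\infty$. In that basis $\mu$ acts as a pencil, denoted $g\cdot P$. It has the same leading coefficient and characteristic polynomial as $P$. The map $(g,P)\mapsto g\cdot P$ is regular where it is defined. If $h\cdot P$ is defined, then $g\cdot(h\cdot P)=(gh)\cdot P$, and each side is defined when the other is.

The action can be computed as follows. Suppose that $g$ has local generator $f_0(t,\mu)$ over $t=0$, local generator $f_\infty(t,\mu)$ over $t=\infty$, and generator $1$ elsewhere. Let $f_\infty$ also give the trivialization. Let $W(t)$ be regular and invertible for $t\neq0,\infty$. If
$$f_0(P)^{-1}W\text{ is regular and invertible at }0,\qquad f_\infty(P)^{-1}W=I\text{ at }\infty,\tag{11}$$
then the columns of $W$ are the selected basis, so $g\cdot P=W^{-1}PW$. Formal Laurent series may serve as generators, because sufficiently long truncations define the same $g$.

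Over $\mathbb C$, the generators $f_0=1$ and $f_\infty=\exp\sum\tau_{ij}t^{-i}\mu^j$ represent $\exp\tau\in\mathbb G$. Hence $\phi_\tau(P)=(\exp\tau)\cdot P$, and its entries are abelian functions.

**Lemma 3.** *There are matrices $Z_+$ and $Z_-$ over $\mathcal F$, block lower and block upper triangular respectively, with identity diagonal blocks, such that*
$$P_+=Z_+^{-1}\mathcal AZ_+,\qquad P_-=Z_-^{-1}\mathcal BZ_-$$
*are defined over $\mathcal F_+$ and $\mathcal F_-$ respectively, and $P_-=\gamma\cdot P_+$ for some $\gamma\in\mathbb G(\bar\Bbbk)$.*

*Proof.* Hensel's lemma will be used in the following form. If the constant term of a formal matrix series splits into two invariant summands with disjoint spectra, then the splitting lifts to the whole series.

*Step 1: splitting at $t=\infty$.* Write $\mathcal A=\mathcal A_0+t\mathcal A_1$ and $\varepsilon=1/t$. Positivity on $\mathbb T$ gives $\ker c^\sim c=\ker c$ and $\ker cc^\sim=\ker c^\sim$. Therefore
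$$\ker\mathcal A_1=\ker c\oplus\mathcal F^q,\qquad \operatorname{ran}\mathcal A_1=\{(c^\sim w,-S^\sim w):w\in\operatorname{ran}c\},$$
and these subspaces are complementary. Lift this splitting to $\mathcal A_1+\varepsilon\mathcal A_0$.

On the lift of the range, every eigenvalue of $\mathcal A$ has a pole at $\varepsilon=0$. On the lift of the kernel, $\mathcal A$ is a power series in $\varepsilon$. Its constant term $\hat{\mathcal A}$ is $\mathcal A_0$ followed by projection onto $\ker\mathcal A_1$ along $\operatorname{ran}\mathcal A_1$.

Let $\Pi_1,\Pi_2$ be the rational matrices that on $\mathbb T$ project orthogonally onto $\ker c$ and $\ker c^\sim$. Then $R\Pi_1=a\Pi_1$ and $\Pi_2S=\Pi_2d$. From $\mathcal A_0(0,y)=(c^\sim Sy,-S^\sim Sy)$, subtract the element of the range with $w=(I-\Pi_2)Sy$. This gives
$$\hat{\mathcal A}(0,y)=(0,-d^\sim\Pi_2d\,y).$$
So $0\oplus\mathcal F^q$ is invariant, and its spectrum is nonpositive on $\mathbb T$. On the quotient $\ker c$, the induced map is $\Pi_1R^\sim R\Pi_1$, which is positive definite on $\mathbb T$.

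A second application of Hensel's lemma gives an invariant summand that reduces to $0\oplus\mathcal F^q$ at $\varepsilon=0$, together with an invariant complement. Thus $\mathcal A$ is block diagonalized by a matrix
$$Z=\begin{bmatrix}I&Y/t\\X&I\end{bmatrix},\qquad X,Y\text{ over }\mathcal F[[1/t]].$$
It follows that $\mathcal B$ is block diagonalized by
$$\tilde Z=\Delta^{-1}Z\Delta=\begin{bmatrix}I&Y\\X/t&I\end{bmatrix}.$$
Set $Z_+=Z(\infty)$ and $Z_-=\tilde Z(\infty)$.

*Step 2: fields of definition.* The eigenvalues of the second diagonal block are exactly the roots of $\chi$ that stay bounded at $t=\infty$ and tend to a root of $\det(\mu I+d^\sim\Pi_2d)$. That polynomial is defined over $\Bbbk$. So this set of roots is invariant under the Galois group over $\Bbbk((1/t))$.

There is therefore $e\in\Bbbk((1/t))[\mu]$ that is $0$ modulo the characteristic polynomial of the first block and $1$ modulo that of the second. At $t=\infty$, the values of $e(\mathcal A_+)$ and $e(\mathcal A_-)$ are
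$$\begin{bmatrix}0&0\\-(Q^\sim+X(\infty))&I\end{bmatrix},\qquad\begin{bmatrix}0&Q+Y(\infty)\\0&I\end{bmatrix}.$$
They are defined over $\mathcal F_+$ and $\mathcal F_-$ respectively. Hence the same holds for $U^\sim Z_+$ and $UZ_-$. These matrices conjugate $\mathcal A_\pm$ to $P_\pm$, so $P_\pm$ is defined over $\mathcal F_\pm$.

*Step 3: splitting at $t=0$.* The two factors in (8) are coprime and have algebraic coefficients. They lift to a factorization of $\chi$ over $\bar\Bbbk[[t]]$. Let $e_0\in\bar\Bbbk[[t]][\mu]$ be $0$ modulo the first factor and $1$ modulo the second. Since $\mathcal A(0)$ is block upper triangular, the corresponding block diagonalizing matrix has the form
$$V=\begin{bmatrix}I&Y_0\\tX_0&I\end{bmatrix},\qquad X_0,Y_0\text{ over }\mathcal F[[t]].$$
Both $V$ and $\tilde V=\Delta^{-1}V\Delta$ are regular and invertible at $0$.

*Step 4: the translation.* Define $\gamma\in\mathbb G(\bar\Bbbk)$ by the generators
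$$f_0=1-e_0+te_0,\qquad f_\infty=1-e+te.$$
Then $f_0(\mathcal A)=V\Delta V^{-1}$ and $f_\infty(\mathcal A)=Z\Delta Z^{-1}$. Put $W=Z_+^{-1}\Delta Z_-$, so that $P_-=W^{-1}P_+W$. Now
$$f_0(P_+)^{-1}W=Z_+^{-1}V\tilde V^{-1}Z_-,\qquad f_\infty(P_+)^{-1}W=Z_+^{-1}Z\tilde Z^{-1}Z_- .$$
The first matrix is regular and invertible at $0$, and the second equals $I$ at $\infty$. By (11), $P_-=\gamma\cdot P_+$. ∎

**Lemma 4.** *On a small disc centered on $\mathbb T$, $P_+=\phi_\tau(P)$ with $P$ and $\tau$ as in Theorem 2. The entries of $P_+$ lie in a differential field of finite transcendence degree over $\Bbbk$.*

*Proof.* *Step 1: the orbit is defined over $\Bbbk$.* Work in an algebraic closure $\bar{\mathcal F}$ of $\mathcal F$. Let $\mathcal W$ be the orbit of $P_+$ under $\mathbb G(\bar{\mathcal F})$. By Lemma A.3, it is a smooth locally closed variety, identified with an open subset of a quotient group $\mathbb G/\mathbb H$.

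By Lemma 3, $\mathcal W$ is also the orbit of $P_-$. So it is invariant under automorphisms of $\bar{\mathcal F}$ over $\mathcal F_+$, and under those over $\mathcal F_-$. Both groups therefore fix the reduced Gröbner bases of the ideals of $\overline{\mathcal W}$ and $\overline{\mathcal W}\setminus\mathcal W$. By (1), $\mathcal W$ is defined over $\Bbbk$.

Choose a subset of the basis $t^{-i}\mu^j$ that gives a basis of the Lie algebra of $\mathbb G/\mathbb H$. Index it by $\nu$, and set the remaining components of $\tau$ to zero. The chosen vector fields form a commuting frame on $\mathcal W$, defined over $\Bbbk$. The dual one-forms $\omega_\nu$ are closed, defined over $\Bbbk$, and invariant under $\mathbb G$.

*Step 2: Abel coordinates.* Choose an affine open set $\mathcal U\subset\mathcal W$ over $\Bbbk$ that contains $P_+$ and $P_-$. Let $\mathcal U'$ be the set of $x\in\mathcal U$, in the geometric component of $P_+$, for which $\gamma\cdot x$ is defined and lies in $\mathcal U$. This set is irreducible, is defined over $\bar\Bbbk$, and contains $P_+$. Choose $P\in\mathcal U'(\bar\Bbbk)$.

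These constructions involve finitely many functions of $\zeta$, each algebraic over $\mathcal F$. They can therefore be evaluated on a small disc centered on $\mathbb T$. Choose the disc to avoid the poles, the branch points, and the exceptional values at which the properties above fail to specialize. Each fiber $\mathcal U'_\zeta$ is then connected.

After shrinking the disc, choose paths in $\mathcal U'_\zeta$ from $P(\zeta)$ to $P_+(\zeta)$ that vary smoothly with $\zeta$. Set
$$\tau_\nu=\int_P^{P_+}\omega_\nu=\int_{\gamma\cdot P}^{P_-}\omega_\nu.\tag{12}$$
The second integral is along the translated path. Integration of invariant forms inverts the exponential map of $\mathbb G/\mathbb H$. Hence $P_+=\phi_\tau(P)$.

*Step 3: differentiation in frequency.* Since $\mathcal U$ is smooth and affine, $d/d\zeta$ extends to a derivation $\partial$ of its coordinate ring. It acts on forms along the fibers by Lie differentiation, and preserves closed forms.

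For a section $x(\zeta)$, let $\nabla x=dx/d\zeta-\partial|_x$. This vector is tangent to the fiber. For any closed form $\omega$, differentiation under the integral gives
$$\frac d{d\zeta}\int_y^x\omega=\int_y^x\partial\omega+\omega(\nabla x)-\omega(\nabla y).\tag{13}$$

On a smooth affine variety in characteristic zero, the closed regular one-forms modulo the exact ones form a finite-dimensional space [20]. So for each $\nu$ there is a nontrivial relation
$$\sum_k\lambda_k\partial^k\omega_\nu=df,\qquad \lambda_k\in\Bbbk,\quad f\in\Bbbk[\mathcal U].$$
Let $\mathcal D=\sum_k\lambda_k(d/d\zeta)^k$. Repeated use of (13) gives
$$\mathcal D\int_y^x\omega_\nu=\Phi[x]-\Phi[y].$$
Here $\Phi[x]$ is a fixed polynomial over $\Bbbk$ in the affine coordinates of $x$ and their derivatives. In particular, $\Phi[P_\pm]\in\mathcal F_\pm$.

*Step 4: an additive jump problem.* Applying $\mathcal D$ to both integrals in (12) gives
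$$\psi:=\Phi[P_+]-\Phi[P_-]=\Phi[P]-\Phi[\gamma\cdot P].$$
The first expression shows that $\psi\in\mathcal F$. The second shows that $\psi$ is algebraic.

Take $r>1$ close to $1$, with no pole of $\psi$ on $|s|=r$. Let $\mathcal C$ be the Cauchy integral in (10). Then $\mathcal C\in\mathcal F_+$, and $\psi-\mathcal C\in\mathcal F_-$ by the jump formula. By (1),
$$\Phi[P_+]-\mathcal C=\Phi[P_-]+\psi-\mathcal C\in\Bbbk .$$
Thus $\mathcal D\tau_\nu=\Phi[P_+]-\Phi[P]$ equals $\mathcal C$ plus an algebraic function. This is (10).

*Step 5: finite transcendence degree.* The algebraic function $\psi$ is annihilated by a nonzero linear differential operator $\mathcal D'$ over $\Bbbk$. Then $\mathcal D'\mathcal C=-\mathcal D'(\psi-\mathcal C)$ is rational, by (1). It follows from (10) that each $\tau_\nu$ satisfies a homogeneous linear differential equation over $\Bbbk$.

Let $I_{\nu k}=\int_P^{P_+}\partial^k\omega_\nu$. Consider the field generated over $\bar\Bbbk$ by the entries of $P_+$, all the $I_{\nu k}$, and all derivatives of the $\tau_\nu$. It is finitely generated, by the preceding paragraph and the finite-dimensionality used in Step 3.

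Equation (13) for $\omega_\nu$ shows that the field contains each $\omega_\nu(\nabla P_+)$. Since the $\omega_\nu$ form a coframe, it contains the entries of $dP_+/d\zeta$. By (13) again, it contains the derivative of each $I_{\nu k}$. So it is closed under differentiation. ∎

**Lemma 5.** *The entries of $Q$ are polynomials over $\Bbbk$ in the entries of $P_+(0)$ and $P_+(0)^{-1}$.*

*Proof.* Conjugation by $Z_+$ leaves upper right blocks unchanged. So those blocks of $P_+(0)$ and $P_+(0)^{-1}$ are $c^\sim S$ and $-Rc^\sim$. They determine $c^\sim cQ$ and $Qcc^\sim$ affinely over $\Bbbk$. Because $c$, $c^\sim c$ and $cc^\sim$ have equal rank, they also determine $cQ$ and $Qc$.

Choose $c^+$ over $\Bbbk$ with $cc^+c=c$. By (5),
$$aQ-Qd=(Qc)c^+(cQ)-b.$$
Thus $Q$ is determined modulo the kernel $\mathcal N$ of the $\Bbbk$-linear map $X\mapsto(cX,\,Xc,\,aX-Xd)$.

Let $X\in\mathcal N$ be rational. From $T^2=I$ we get $caX=0$ and $a^2X=X$. Hence $RaX=aXS=X$, and
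$$\operatorname{tr}(\Lambda aX)=2\operatorname{tr}(Q^\sim X).$$
The left side is in $\mathcal F_+$ and the right side is in $\mathcal F_-$. So both are rational, and so is $\operatorname{tr}(X^\sim Q)$.

Take a basis $X_i$ of $\mathcal N$. Its Gram matrix $\operatorname{tr}(X_i^\sim X_j)$ is invertible over $\Bbbk$, by positivity on $\mathbb T$. Therefore $Q$ is a $\Bbbk$-linear function of $cQ$, $Qc$, $aQ-Qd$ and the rational functions $\operatorname{tr}(X_i^\sim Q)$. ∎

*Proof of Theorem 2.* Lemma 5 gives $Q=\Xi(\zeta,P_+)$, and Lemma 4 then gives (9) and (10). By Lemma 5 and (3), every entry of $Q$ or $K$ lies in the differential field of Lemma 4. Its successive derivatives are therefore algebraically dependent over $\Bbbk$. ∎

## V. Examples

### A. Two Scalar Loops

Let each station have one input and one measurement, and suppose that $\det c\not\equiv0$. Put $\alpha=|S|^2$ and $\beta=|R|^2$ on $\mathbb T$. Then
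$$\chi(0,\mu)=(\mu^2-\beta\mu+1)(\mu^2+\alpha\mu+1).$$
By Theorem 1, $\alpha-\beta$ and $\alpha\beta$ are rational. Define
$$w=\operatorname{tr}cc^\sim,\qquad\delta=\det cc^\sim,\qquad\sigma=\delta(\alpha+\beta),$$
$$\kappa=(w^2-4\delta)(w^2-\delta\alpha\beta)+\delta^2(\alpha-\beta)^2.$$
The functions $w$, $\kappa$ and $\sigma^2$ are rational. The scalar $\xi=\operatorname{tr}(cc^\sim S)$ is affine in $Q$, and on $\mathbb T$ it satisfies
$$|\xi|^4-w^2(\xi^2+\bar\xi^2)+2\sigma|\xi|^2+\kappa=0.\tag{14}$$

To check this, diagonalize $cc^*$ unitarily as $\operatorname{diag}(w_1,w_2)$. In that basis write $S=\begin{bmatrix}s&s_+\\s_-&-s\end{bmatrix}$, where $s_+s_-=1-s^2$. Since $R=-c^{-1}Sc$,
$$\xi=(w_1-w_2)s,\qquad\alpha=2|s|^2+|s_+|^2+|s_-|^2,\qquad\beta=2|s|^2+\tfrac{w_2}{w_1}|s_+|^2+\tfrac{w_1}{w_2}|s_-|^2.$$
If $w_1\ne w_2$, solve for $|s_\pm|^2$ and substitute in $|s_+s_-|^2=|1-s^2|^2$. If $w_1=w_2$, then $\xi=\kappa=0$.

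Equation (14) is Euler's biquadratic curve. On it, $v=(\xi^2-w^2)\bar\xi+\sigma\xi$ satisfies
$$v^2=w^2\xi^4+(\sigma^2-\kappa-w^4)\xi^2+\kappa w^2.$$
At a fixed frequency, differentiating (14) gives $\bar v\,d\xi+v\,d\bar\xi=0$. When the quartic has simple roots, the optimal $\xi$ therefore lies on a level curve of the real part of the elliptic integral $\int d\xi/v$. This is a concrete form of the linearization in Lemma 4.

### B. An Irrational Controller

Consider the plant
$$y_1=w_1,\qquad y_2=w_2+(\zeta+\zeta^2)u_1,$$
with disturbance $w=(w_1,w_2)$, regulated output $u-\zeta w$, and $N=0$. For $K=\zeta\operatorname{diag}(f_1,f_2)$, the cost is
$$\|f_1-1\|^2+\|f_2-1\|^2+\int h|f_1f_2|^2,\qquad h=2+\zeta+\zeta^{-1}.$$
The plant is stable, so admissibility means that the closed loop is in $H^2$.

At an optimum neither $f_i$ is zero, since a small positive constant would do better. Each is outer with $\lambda_i=f_i(0)>0$, since otherwise its outer factor would do better. The variations $f_i(1+s\zeta^k)$ then give
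$$|f_1|^2(1+h|f_2|^2)=\lambda_1,\qquad|f_2|^2(1+h|f_1|^2)=\lambda_2 .$$
These are the conservation laws for this plant. Hence $f_1$ is the outer function with
$$|f_1|^2=\frac{2\lambda_1}{1+(\lambda_2-\lambda_1)h+\sqrt{1+2(\lambda_1+\lambda_2)h+(\lambda_1-\lambda_2)^2h^2}}.$$

As a polynomial in $h$, the radicand is nonconstant and has simple negative roots. The critical values of $h$ are $0$ and $4$, so the radicand has simple zeros in $\zeta$. Thus $f_1f_1^\sim$ is irrational, and no finite-order controller is optimal. Here the abelian function is an exponential, and the solution is a spectral factorization.

### C. The Limit of Long Delays

Suppose that the stations share all measurements after $k$ steps, so that only $K_1,\dots,K_k$ are constrained. The constraints then involve only $Q_1,\dots,Q_k$. A minimizer $Q^{(k)}$ is therefore a polynomial of degree at most $k$, as in [1].

The numbers $\|Q^{(k)}\|^2$ increase with $k$ and are bounded by the minimum in (4). Every weak limit point is admissible. By lower semicontinuity it is optimal, and the convergence along that subsequence is strong. So the delayed costs tend to the value of (2), and every limit point of the delayed solutions has the form (9).

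## VI. Conclusion

Under standard regularity and stabilizability assumptions, the optimal strictly proper LTI controller for two stations without communication has a finite description, although it need not have finite order. Its spectral curve depends rationally on frequency, and its optimality condition becomes an additive jump problem on the generalized Jacobian of that curve.

Three questions remain open. First, Theorem 1 bounds the degree of $\chi$, but no bound has been proved for the degrees of the other data in Theorem 2. Second, a synthesis method would have to find the constants that give the global minimum. Third, Lemmas 1 and 2 rely on $T^2=I$, which is special to two stations. It is not known whether optimal controllers for three stations always satisfy algebraic differential equations.

## Appendix

**Lemma A.1.** *Every optimal $Q$ is holomorphic on a neighborhood of the closed unit disc.*

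*Proof.* Constants $C$ may depend on $Q$ and on the plant.

*Step 1: $R$ and $S$ are bounded.* On $\mathbb T$, let
$$f=|\varpi|^4\operatorname{tr}\mathcal A(0)^2=|\varpi|^4\big(|R^*R|^2+|S^*S|^2\big)>0 .$$
By Lemmas 1 and 2, $\zeta^\ell|\varpi|^2\mathcal A_+(0)\in H^1$. Hence $\zeta^{2\ell}f\in H^{1/2}$. Factor it as $\iota o^2$, with $\iota$ inner and $o\in H^1$ outer.

Positivity gives $f=|o|^2$, and hence $\bar o=\zeta^{-2\ell}\iota o$. So $o$ is a polynomial of degree at most $2\ell$. Therefore $f$, $R$ and $S$ are bounded.

*Step 2: $\sum k|Q_k|^2<\infty$.* For $r<1$ put $V(\zeta)=Q(r\zeta)$. Then $\|V\|_\infty\le C(1-r)^{-1/2}$. The controller $K(r\zeta)$ lies in $\mathcal S$. The graph of its parameter $\hat V$ is spanned by
$$\Theta(\zeta)^{-1}\Theta(r\zeta)\begin{bmatrix}V\\I\end{bmatrix}.$$
The prefactor is $I+O(1-r)$ uniformly on the closed disc. For $r$ near $1$, the lower block is therefore invertible in $H^\infty$. Thus $\hat V$ is admissible, and
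$$|\hat V-V|\le C(1-r)(1+|V|^2),\qquad|\hat V|^2\le|V|^2+C(1-r)(1+|V|^3).$$

Let $\mathcal E=\sum kr^{2k}|Q_k|^2$. From $\|Q\|\le\|\hat V\|$ and $1-r^{2k}\ge(1-r)kr^{2k}$,
$$\mathcal E\le C(1+\|V\|_{L^3}^3)\le C(1+\|V\|\,\|V\|_{L^4}^2)\le C(1+\mathcal E^{1/2}).$$
The last step uses the Sobolev interpolation inequality $\|V\|_{L^4}^2\le C\|V\|\mathcal E^{1/2}$. So $\mathcal E$ stays bounded as $r\to1$. This proves the claim, and also shows that $Q\in L^4$.

*Step 3: $Q$ is continuous on the closed disc.* For real $h$, let $Q^h(\zeta)=Q(e^{\mathrm ih}\zeta)$, and define $T^h$ in the same way. Put $D=Q^h-Q$. Since $Q^h$ solves the rotated form of (5),
$$\rho:=\operatorname{Ric}(Q^h)=\begin{bmatrix}I&-Q^h\end{bmatrix}(T-T^h)\begin{bmatrix}Q^h\\I\end{bmatrix}.$$
By (6) and (7), $2D=(D+RDS)+R(\rho+DcD)$. Also $\|Q+D\|=\|Q\|$. Pairing with $Q$ gives
$$-\|D\|^2=\operatorname{Re}\int\operatorname{tr}\big(S\Lambda D+Q^*R\rho+Q^*RDcD\big).$$
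Add this identity for $h$ and for $-h$. The left sides are equal. The three terms on the right are bounded as follows.

- Since $S\Lambda\in\zeta^{-N}H^2$, the first term is a finite linear combination of the numbers $e^{\mathrm ikh}-1$. The sum for $\pm h$ is $O(h^2)$.
- The function $\rho$ is $h$ times a function independent of $h$, up to an error bounded by $C|h||D|(1+|Q|+|Q^h|)+Ch^2(1+|Q^h|)^2$. Since $Q\in L^4$, the second terms sum to $O(|h|\|D\|+h^2)$.
- The third term is $\sum_{i,j}\operatorname{tr}\big(Q_{i+j}^*(RD)_i(cD)_j\big)$. For fixed $k_0$, the part with $i+j\le k_0$ is $O(h^2)$.

By Cauchy–Schwarz, the rest of the third term is at most
$$\Big(\sum_{k>k_0}(k+1)|Q_k|^2\Big)^{1/2}\|RD\|\,\|cD\|.$$
By Steps 1 and 2, $k_0$ can be chosen so that this is at most $\|D\|^2/2$.

Hence $\|D\|^2\le C(|h|\|D\|+h^2)$, and so $\|D\|=O(|h|)$. It follows that $\sum k^2|Q_k|^2<\infty$. Thus $Q$ and $\zeta^N\Lambda$ are continuous on the closed disc.

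*Step 4: reflection.* On $\mathbb T$, the matrix $X=Q^*$ satisfies
$$SX+XR=\Lambda,\qquad Xa^\sim+b^\sim-Xc^\sim X-d^\sim X=0.$$
At a point of $\mathbb T$, the derivative of this system with respect to $X$ is
$$Y\mapsto(SY+YR,\ YR^*-S^*Y).$$
An element of its kernel satisfies $S^*SY=-YR^*R$. Since $S^*S$ and $R^*R$ are positive definite, $Y=0$.

Choose $pq$ of the scalar equations with invertible Jacobian. The implicit function theorem gives a holomorphic map $\Gamma$ with $Q^*=\Gamma(\zeta,Q,\Lambda)$ on a small arc. The right side is holomorphic just inside the arc and continuous up to it. By Morera's theorem, its conjugate continues $Q$ across the arc. Such arcs cover $\mathbb T$. ∎

**Lemma A.2.** *If $Q$ is optimal, there is $\varrho<1$ with the following property. For all large $k$, some internally stabilizing controller in $\mathcal S$, of order at most $qk$, has parameter $Q+O(\varrho^k)$ in $H^\infty$.*

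*Proof.* Consider the ring of functions with real coefficients that are holomorphic near the closed disc. Each nonzero element is a real polynomial times a unit, so the ring is a principal ideal domain. The ranges of the idempotents $(I\pm S)/2$ are therefore free. Since $S(0)$ is similar to $E_y$, there is a matrix $V$, invertible over this ring, with $SV=VE_y$.

Let
$$\begin{bmatrix}K_{\rm n}\\K_{\rm d}\end{bmatrix}=\Theta\begin{bmatrix}Q\\I\end{bmatrix}V.$$
By (5), $E_uK_{\rm n}=K_{\rm n}E_y$ and $E_yK_{\rm d}=K_{\rm d}E_y$. So both factors are block diagonal.

Truncate their Taylor series at degree $k\ge N$. The quotient is block diagonal, has order at most $qk$, and has the same first $k$ coefficients as $K$. It therefore lies in $\mathcal S$. Applying $\Theta^{-1}$ to the truncated factors gives $\begin{bmatrix}QV\\V\end{bmatrix}+O(\varrho^k)$. For large $k$ the lower block is invertible in $H^\infty$. The parameter is then rational, stable, and equal to $Q+O(\varrho^k)$. ∎

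**Lemma A.3.** *Over an algebraically closed extension of $\Bbbk$, let $P$ be a pencil with characteristic polynomial $\chi$, and let $\mathbb H$ be its stabilizer. The orbit of $P$ is smooth and locally closed. The map $g\mapsto g\cdot P$ identifies it with an open subset of $\mathbb G/\mathbb H$.*

*Proof.* The set of $g$ for which $g\cdot P$ is defined is open and invariant under $\mathbb H$. We first show that it meets only finitely many components of $\mathbb G$.

Let $\Sigma_i$ be the reduced irreducible components of $\Sigma$. Let $\mathcal M_i\subset\mathcal M_P$ be the subsheaf annihilated by the ideal of $\Sigma_i$. It has positive rank $r_i$ on $\Sigma_i$. If $g\cdot P$ is defined, then $h^0(\mathcal M_P\otimes g)=m$. By Riemann–Roch,
$$h^0(\mathcal M_i)-h^1(\mathcal M_i)+r_i\deg(g|_{\Sigma_i})\le m.$$
So each degree is bounded above.

The sheaves $\mathcal M_P$ and $\mathcal M_P\otimes g$ both have Euler characteristic $m$. Hence $\sum_i m_i\deg(g|_{\Sigma_i})=0$, where $m_i>0$ is the generic length of $\mathcal M_P$ along $\Sigma_i$. So each degree is also bounded below, and only finitely many components occur.

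By Chevalley's theorem the orbit is constructible. It is therefore smooth and locally closed near one of its points. Each $g$ acts as an isomorphism between open sets of pencils with characteristic polynomial $\chi$, and it preserves the orbit. So the same holds near every point, with the same dimension.

The fibers of $g\mapsto g\cdot P$ are cosets of $\mathbb H$. The induced map is thus a bijective morphism between smooth varieties of the same pure dimension. In characteristic zero, such a morphism is an isomorphism. ∎
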